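\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\Av}{\mathbb A}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\av}{av}

\title{Sparse Recovery from DCT Measurements with Heavy-Tailed Noise:\\ A Polynomial-Time Method and a Behrend-Type\\ Statistical Query Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive sensing tolerates impulsive noise with a nearly linear number of measurements when the sensing matrix is Gaussian or the signal has random signs. In this paper, we treat an arbitrary $k$-sparse signal in $\mathbb R^n$, the random partial DCT matrix, and i.i.d.\ noise of which only a quantile bound is known. Suppose that $n$ and the ratio of a given signal bound to the target accuracy are polynomial in $k$. We give a polynomial-time algorithm that recovers the signal stably, with high probability, from $k^2\exp(-(\log k)^{1/2-o(1)})$ measurements, whereas the $\ell_1$-$\ell_{1-2}$ model can require order $k^2$. We prove that the exponent $1/2$ is optimal for statistical query algorithms with polynomially many queries, when $n$ is a large enough power of $k$. Below $k^2\exp(-(\log k)^{1/2+o(1)})$, for one fixed noise law, they cannot distinguish zero from signals whose norm is a prescribed power of $k$. Both bounds extend to a trade-off between time and measurements. The algorithm rests on an inverse theorem which locates the tall spikes of a sparse trigonometric polynomial.
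\end{abstract}

\section{Introduction}
Compressive sensing reconstructs a $k$-sparse signal $\underline x\in\mathbb R^n$ from undersampled data $b=A\underline x+\xi\in\mathbb R^m$. The appropriate method depends on the noise $\xi$. To cover several types of noise, Ding, Zhang, Li and Xiao \cite{DZLX} proposed the model
\begin{equation}\label{lp}
\min_{x\in\mathbb R^n}\ \|Ax-b\|_p+\lambda(\|x\|_1-\beta\|x\|_2),
\end{equation}
with $p=1$ for heavy-tailed noise. They tested its robustness on the random partial DCT matrix, which after rescaling is
\begin{equation}\label{dct}
A_{ij}=\cos(2\pi jt_i),\qquad t_1,\dots,t_m\ \text{independent and uniform on }[0,1).
\end{equation}
Their aim was a method that is both efficient and robust to the type of noise. This raises a quantitative question: how many measurements (\ref{dct}) does an efficient method need if the law of the noise is arbitrary?

For Gaussian matrices, order $k\log(n/k)$ measurements suffice even when a small constant fraction of them is corrupted \cite{KP}. For Fourier-type matrices, Li \cite{Li} and Nguyen and Tran \cite{NT} obtained nearly linear bounds for random corruptions, assuming that the signs of $\underline x$ are random. The latter authors expected this assumption to be removable. Su \cite{Su} states a bound without it for exact recovery from the discrete Fourier transform of prime length, an ensemble that we do not treat. Chen and Chi \cite{CC} use $k^2\operatorname{polylog}n$ samples for incoherent spectral signals with outliers, and Chen and De \cite{CD} use polynomially many for signals with granular coefficients. We know of no earlier polynomial-time guarantee of stable recovery from $o(k^2)$ measurements (\ref{dct}) for arbitrary signs and noise laws.

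The purpose of this paper is to answer the question, with the lower bound taken in the statistical query model of Feldman et al.\ \cite{FGRVX}. We assume that the noise is i.i.d.\ and independent of $A$, that $\PP(|\xi_i|>\theta)\le1/3$, and that $\theta$ and a bound $R\ge\|\underline x\|_2$ are known.

The first contribution is an algorithm (Theorem \ref{main}). For $1\le r\le c\log k$, it runs in time $n^{O(r)}m$ and reaches accuracy $\varepsilon$ with high probability from
\begin{equation}\label{up}
k^2\exp\Big(-\sqrt{r\log k}\;e^{-O(\sqrt{\log\log k})}\Big)
\end{equation}
measurements, up to a factor $r$ and factors logarithmic in $n$ and $R/\varepsilon$. Here $\varepsilon$ can be as small as $\theta\sqrt{k/m}$, the usual error for Gaussian noise, up to logarithms. Already for $r=1$ the saving over $k^2$ exceeds every power of $\log k$. In contrast, model (\ref{lp}) with $p=1$ and $\beta\le1$ can need $ck^2$ measurements when $n\ge k^6$ (Theorem \ref{model}).

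The second contribution is a nearly matching lower bound (Theorem \ref{sq}). Fix $a\ge1$ and let $k^{C_a}\le n\le k^{\log k}$ and $r\le\log k/(C_a\log\log k)$. For one fixed noise law, $n^r$ statistical queries with the precision of
\begin{equation}\label{low}
k^2\exp\Big(-C_a\sqrt{r\log k\,\log\log k}\Big)
\end{equation}
samples cannot distinguish zero from signals of norm at least $k^a$. Our algorithm uses only statistical queries. Hence, in that model, the attainable error passes from $k^{-1/2+o(1)}$ to $k^a/2$ between (\ref{up}) and (\ref{low}). The threshold has the shape of Behrend's bound for sets without arithmetic progressions \cite{Be}, and it likewise comes from optimizing the dimension of a torus. Exhaustive search has error $O(\sqrt k)$ with $k\operatorname{polylog}n$ measurements (Remark \ref{it}), so this obstruction is computational. Computational barriers of other kinds are known for low-rank plus sparse decomposition \cite{Ch} and for Gaussian regression with few clean labels \cite{DGKLP}; see also \cite{CS}.

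The difficulty is that a sparse cosine polynomial can put its energy into spikes of total width about $1/k$, and these look like outliers. We show that much of such a spike set lies in a set $\{t:qt\bmod1\in\text{a short arc}\}$, which can be found by enumeration. The proof uses the entropy method of Gowers, Green, Manners and Tao \cite{GGMT}. Raghavan \cite{Ra} used that method to prove the Freiman--Ruzsa theorem with loss $\exp((\log K)^{1+o(1)})$. Our Lemmas \ref{ent} and \ref{prog} have the same strength, for which we claim no priority. We prove them directly in the form needed.

The rest of the paper is arranged as follows. Section \ref{pre} collects definitions and known facts. Section \ref{comp} constructs and analyzes the algorithm. Section \ref{lower} proves the lower bounds, and Section \ref{con} contains concluding remarks.

\section{Preliminaries}\label{pre}
Let $\T=\mathbb R/\mathbb Z$, let $|S|$ be the measure of $S\subset\T$, and let $\|y\|_\T$ be the distance from $y$ to $\mathbb Z$. Norms of functions are $L^p(\T)$ norms, and $\hat g$ denotes Fourier coefficients. The letters $c,C$ denote positive absolute constants which may change. Put
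$$f_x(t):=\sum_{j=1}^nx_j\cos(2\pi jt).$$
A measurement is a pair $(t,b)$ with $t$ uniform and $b=f_{\underline x}(t)+\xi$.

\begin{assumption}\label{ass}
The signal $\underline x$ is fixed and $k$-sparse, and $\|\underline x\|_2\le R$. The noise variables are i.i.d., independent of the $t_i$, and satisfy $\PP(|\xi|>\theta)\le1/3$.
\end{assumption}
No moment or symmetry is assumed. The characteristic function $\varphi(\omega)=\E e^{\ii\omega\xi}$ satisfies
\begin{equation}\label{cf}
|\varphi(\omega)|\ge\tfrac23\cos\tfrac12-\tfrac13\ge\tfrac14\qquad\text{if }|\omega|\theta\le\tfrac12 .
\end{equation}

\begin{definition}[\cite{FGRVX}]
A statistical query is a function $\phi(t,b)\in[0,1]$. If its mean is $\bar\phi$, the oracle $\mathrm{VSTAT}(N)$ may return any number within $\max\{1/N,\sqrt{\bar\phi(1-\bar\phi)/N}\}$ of $\bar\phi$.
\end{definition}
For a complex function with $|\phi(t,b)|\le1_S(t)$, we write $\Av_N[\phi]$ for any number satisfying
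\begin{equation}\label{acc}
|\Av_N[\phi]-\E\phi|\le4\big(\sqrt{|S|/N}+1/N\big).
\end{equation}
Four queries to $\mathrm{VSTAT}(N)$ supply such a number. By Bernstein's inequality, so does the average over $\lceil N\ell\rceil$ fresh measurements, with probability at least $1-4e^{-\ell}$.

The Fej\'er kernel is
$$F_L(y):=\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)e^{2\pi\ii jy}=\frac1L\Big(\frac{\sin\pi Ly}{\sin\pi y}\Big)^2\le\min\Big\{L,\frac1{4L\|y\|_\T^2}\Big\}.$$
\begin{definition}
Integers $q_1,\dots,q_r$ are $L$-independent if $\sum_ij_iq_i=0$ with integers $|j_i|<L$ forces all $j_i=0$. A cell of $q=(q_1,\dots,q_r)$ is one of the $L^r$ sets
$$\{t\in\T:\ q_it\bmod1\in[l_i/L,(l_i+1)/L)\ \text{for all }i\},\qquad l\in\{0,\dots,L-1\}^r.$$
\end{definition}
\begin{lemma}\label{cell}
Each cell of an $L$-independent $r$-tuple has measure at most $(3/L)^r$.
\end{lemma}
\begin{proof}
The product $\prod_iF_L(q_it-(l_i+\frac12)/L)$ is nonnegative and has integral one. Each factor is at least $4L/\pi^2\ge L/3$ on the cell.
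\end{proof}

We write $H$ for the Shannon entropy of a finitely supported integer random variable. Sums inside $H$ are sums of independent variables, with independent copies for repeated letters. We use $H(Y_1+Y_2)\ge H(Y_1)$ and the Kaimanovich--Vershik inequality (see \cite{GGMT})
\begin{equation}\label{kv}
H(Y_1+Y_2+Y_3)-H(Y_1+Y_2)\le H(Y_1+Y_3)-H(Y_1).
\end{equation}
The additive energy $\mathsf E(\Gamma)$ of a finite set $\Gamma\subset\mathbb Z$ counts the solutions of $\gamma_1+\gamma_2=\gamma_3+\gamma_4$ in $\Gamma$.
\begin{theorem}[Balog--Szemer\'edi--Gowers, see \cite{TV}]\label{bsg}
If $K\ge3$ and $\mathsf E(\Gamma)\ge|\Gamma|^3/K$, then some $\Gamma'\subset\Gamma$ has $|\Gamma'|\ge K^{-C}|\Gamma|$ and $|\Gamma'+\Gamma'|\le K^C|\Gamma'|$.
\end{theorem}

\section{Computational approach}\label{comp}
This section constructs the algorithm, proves its convergence, and then proves the inverse theorem on which the convergence depends.

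\subsection{Cell-weighted thresholding algorithm}
Let $x$ be a $k$-sparse estimate with $\|x-\underline x\|_2\le\sigma$, and let $h=f_{\underline x-x}$. The residual of a measurement is $y=b-f_x(t)=h(t)+\xi$. Since $h$ can be as large as $\sqrt k\sigma$, truncating $y$ at a lower level may erase $h$. Truncating at that level leaves so much noise that about $k^2$ measurements are needed. We therefore use the high level only on a small set $\Omega$ learned from the data. We use $e^{\ii\omega y}$ in place of truncation, because
\begin{equation}\label{fac}
\E[e^{\ii\omega y}\mid t]=\varphi(\omega)e^{\ii\omega h(t)},
\end{equation}
so the noise law enters through one scalar. The outer loop is iterative hard thresholding \cite{BD}.

Let $c_0$ be a small and $C_0$ a large absolute constant, and let $C_1=3\cdot10^4$. For an integer $1\le r\le c_0\log k$, set
$$M:=\exp\Big(\sqrt{r\log k}\;e^{-C_0\sqrt{\log\log k}}\Big),\quad J:=\Big\lfloor\sqrt{\tfrac{\log k}r}\Big\rfloor,\quad L:=2^J,\quad\alpha:=L^{-r/10},\quad I:=\lceil4/\alpha\rceil .$$
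Throughout this section $k$ is sufficiently large, and all asymptotics are uniform in $r$. We have
\begin{equation}\label{par}
L\ge14^{40},\qquad(2L)^r\le k^{1/5},\qquad M\le1/\alpha\le k^{1/4},\qquad M\to\infty .
\end{equation}
Let $\mathcal F$ be the family of all cells of tuples $q\in\{1,\dots,2n\}^r$ that have measure at most $\alpha^5$. It has $n^{O(r)}$ members, each a union of $O(rn)$ intervals.

\begin{framed}
\noindent{\bf Algorithm CWT: cell-weighted thresholding}
\vskip1mm\hrule\vskip1mm
\begin{itemize}
\item[Step 0.] Input $k,r,N,R,\varepsilon$. Set $x:=0$ and $\sigma:=R$.
\item[Step 1.] If $\sigma\le\varepsilon$, output $x$. Otherwise set $V:=10\sqrt k\sigma$, $U:=\sigma\sqrt{N/k}/C_1$, $\Omega:=\emptyset$, and write $y=b-f_x(t)$.
\item[Step 2.] Repeat $I$ times, with fresh measurements each time: choose $B\in\mathcal F$ maximizing $\mathcal E(B\setminus\Omega)$, where
$$\mathcal E(S):=V^2\Big(|S|-\operatorname{Re}\frac{\Av_{N/I}[1_S(t)e^{\ii y/V}]}{\Av_{N/I}[e^{\ii y/V}]}\Big),$$
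and set $\Omega:=\Omega\cup B$.
\item[Step 3.] With fresh measurements, compute for $j=1,\dots,n$
$$d_j:=2\operatorname{Im}\Big(U\frac{\Av_N[1_{\Omega^c}(t)e^{\ii y/U}\cos2\pi jt]}{\Av_N[e^{\ii y/U}]}+V\frac{\Av_N[1_{\Omega}(t)e^{\ii y/V}\cos2\pi jt]}{\Av_N[e^{\ii y/V}]}\Big).$$
\item[Step 4.] Replace $x$ by a best $k$-sparse approximation of $x+d$. Set $\sigma:=\sigma/2$ and go to Step 1.
\end{itemize}
\end{framed}

\subsection{Convergence analysis}
The following inverse theorem explains why Step 2 finds the spikes. It is proved in Subsection \ref{loc}.

\begin{theorem}\label{inv}
Let $h$ be a real trigonometric polynomial with at most $4k$ frequencies, all in $[-n,n]$, and $\|h\|_2\le1$. If $|E|\le M^2/k$ and $\int_Eh^2\ge1/M$, then some $B\in\mathcal F$ satisfies $\int_{E\cap B}h^2\ge\alpha$.
\end{theorem}

In the next two lemmas we consider one pass through Steps 1--4 under Assumption \ref{ass}. We suppose that all averages satisfy (\ref{acc}) and that
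\begin{equation}\label{round}
k^2/M\le N\le k^2,\qquad\|x-\underline x\|_2\le\sigma,\qquad\sigma\ge2C_1\theta\sqrt{k/N}.
\end{equation}
Then $2\theta\le U\le V$, $\|h\|_2\le\sigma$, $\|h\|_\infty\le\sqrt{2k}\sigma$ and $\int h=0$. By (\ref{fac}), for $u\in\{U,V\}$ and $N'\in\{N/I,N\}$,
\begin{equation}\label{den}
\big|\Av_{N'}[e^{\ii y/u}]-\varphi(1/u)\big|\le\frac{\sigma^2}{2u^2}+\frac8{\sqrt{N'}}=o(1).
\end{equation}
In view of (\ref{cf}), all denominators in the algorithm have modulus at least $1/8$.

\begin{lemma}\label{cover}
Let $E=\{t:|h(t)|>U/10\}$. After Step 2, we have $|\Omega|\le5\alpha^4$ and $\int_{E\setminus\Omega}h^2\le\sigma^2/M$.
\end{lemma}
\begin{proof}
The first claim follows from $I\le5/\alpha$. Put $\mathcal E_0(S)=V^2\int_S(1-\cos(h/V))$, so that
$$\tfrac13\int_Sh^2\le\mathcal E_0(S)\le\tfrac12\int_Sh^2.$$
If $|S|\le\alpha^5$, then (\ref{acc}), (\ref{fac}), (\ref{den}) and (\ref{par}) give
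$$|\mathcal E(S)-\mathcal E_0(S)|\le Ck\sigma^2\Big(\sqrt{\frac{\alpha^5I}N}+\frac IN+\frac{\alpha^5}k\Big)\le C\alpha^{3/2}\sigma^2\le\frac{\alpha\sigma^2}{12}.$$
By Chebyshev's inequality, $|E|\le100C_1^2k/N\le M^2/k$.

Suppose that the second claim fails. Then Theorem \ref{inv} applies to $h/\sigma$ and $E\setminus\Omega$ at every repetition, so some $B$ has $\mathcal E_0(B\setminus\Omega)\ge\alpha\sigma^2/3$. The chosen cell therefore increases $\mathcal E_0(\Omega)$ by at least $\alpha\sigma^2/6$. After $I$ repetitions this contradicts $\mathcal E_0(\T)\le\sigma^2/2$.
\end{proof}

\begin{lemma}\label{contract}
The vector $x^+$ produced by Step 4 satisfies $\|x^+-\underline x\|_2\le\sigma/2$.
\end{lemma}
\begin{proof}
Let $\zeta_u=\varphi(1/u)/\Av_N[e^{\ii y/u}]$ and
$$g:=\operatorname{Im}\big(U\zeta_U1_{\Omega^c}e^{\ii h/U}+V\zeta_V1_\Omega e^{\ii h/V}\big).$$
Since $V/U\le10C_1\sqrt M$, we have $V\sqrt{|\Omega|}\le U$ and $V\le U\sqrt N$. Hence (\ref{acc}) and (\ref{fac}) yield
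$$\Big|d_j-2\int g(t)\cos(2\pi jt)\,dt\Big|\le\frac{256U}{\sqrt N}\le\frac\sigma{100\sqrt k}.$$
By (\ref{den}), replacing $\zeta_U$ and $\zeta_V$ by one changes $g$ in $L^2$ by at most $C(U/\sqrt N+\sigma^2/U)=o(\sigma)$. The resulting function equals $U\sin(h/U)$ off $\Omega$ and $V\sin(h/V)$ on $\Omega$. It differs from $h$ by at most $2|h|$ on $E\setminus\Omega$, and by at most $|h|/300$ elsewhere. Lemma \ref{cover} now gives $\|g-h\|_2\le\sigma/100$.

By Bessel's inequality, $x+d=\underline x+z'+z''$ with $\|z'\|_2\le\sqrt2\sigma/100$ and $\|z''\|_\infty\le\sigma/(100\sqrt k)$. Let $S$ be the union of the supports of $x^+$ and $\underline x$. On $S$, the vector $x^+$ is at least as close to $x+d$ as $\underline x$ is. Therefore
$$\|x^+-\underline x\|_2\le2\|(z'+z'')_S\|_2\le4\sqrt2\sigma/100\le\sigma/2.\qedhere$$
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds, that $k\le n$ is sufficiently large, and that
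$$1\le r\le c_0\log k,\qquad k^2/M\le N\le k^2,\qquad 0<\varepsilon<R,\qquad\varepsilon\ge2C_1\theta\sqrt{k/N}.$$
Let $T=\lceil\log_2(R/\varepsilon)\rceil$ and $0<\delta<1$. Then Algorithm CWT returns $x$ with $\|x-\underline x\|_2\le\varepsilon$ in each of the following senses.

\noindent(a) It does so with probability at least $1-\delta$ from $m\le CrNT\log(nT/\delta)$ measurements, using $n^{O(r)}m$ arithmetic operations and evaluations of elementary functions.

\noindent(b) It does so from $Tn^{O(r)}$ queries to $\mathrm{VSTAT}(N)$.
\end{theorem}
\begin{proof}
If all averages satisfy (\ref{acc}), Lemma \ref{contract} maintains $\|x-\underline x\|_2\le\sigma$ through all $T$ passes. There are $Tn^{O(r)}$ averages, which proves (b).

For (a), each pass uses $I$ batches of $\lceil N\ell/I\rceil$ measurements and one batch of $\lceil N\ell\rceil$. The functions averaged over a batch depend only on earlier batches. With $\ell=Cr\log(nT/\delta)$, a union bound gives (\ref{acc}) for all of them. Every set involved is a union of polynomially many intervals, which gives the operation count.
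\end{proof}

\subsection{Locating the spikes}\label{loc}
We now prove Theorem \ref{inv}. A spike forces the frequencies of $h$ to have large additive energy. We first turn small doubling into many almost-periods, and then turn these into a progression.

\begin{lemma}\label{ent}
Let $h_0=H(X)$ and $H(X+X)\le h_0+\kappa$, where $\kappa\ge1$. For $0<\epsilon\le1$ there are variables $W,Z$ and a number $\kappa\le D_0\le\kappa\exp(C\sqrt{\log(3\kappa/\epsilon)})$ such that $Y=W+X$ satisfies
$$H(Y)\le h_0+D_0,\quad H(Z+X)\le h_0+D_0,\quad H(Z)\ge h_0-D_0,\quad H(Y+Z)-H(Y)\le\epsilon .$$
\end{lemma}
\begin{proof}
Let $s\ge1$ be the least integer with $12\kappa(5/2^s)^s\le\epsilon$, so that $s\le C\sqrt{\log(3\kappa/\epsilon)}$. Put $u=2^s$ and $\eta=3^{-s-1}$. For a tuple $\mathbf Z=(Z_1,\dots,Z_\nu)$ of independent variables with $\nu\ge2$, let $W=\sum_iZ_i$, write $\av$ for the average over $i$, and define
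$$\Phi:=H(W)-\av H(Z_i),\qquad\psi_i:=[H(Z_i+X)-H(Z_i)]+[H(Z_i+X)-h_0],\qquad\tau:=\Phi+\eta\av\psi_i .$$
Both brackets and $\Phi$ are nonnegative. Let $\tau_\nu$ be the infimum of $\tau$ over $\nu$-tuples. Write $Z^{(j)}$ for the sum of $j$ copies of $Z$, and $\mathbf Z^{(j)}$ for the corresponding tuple.

Put $\Delta_i=H(W+Z_i)-H(W)$. Build $W$ by starting from $Z_l$ and adding the other terms one at a time. By (\ref{kv}), adding $Z_i$ increases the entropy by at least $\Delta_i$. Thus $\sum_{i\ne l}\Delta_i\le H(W)-H(Z_l)$. Also $H(Z_i^{(j)})\le H(W+Z_i^{(j)})\le H(W)+j\Delta_i$. Averaging gives
\begin{equation}\label{inc}
\av\Delta_i\le\frac\Phi{\nu-1},\qquad\av\big[H(Z_i^{(j)})-H(Z_i)\big]\le3\Phi\quad(1\le j\le\nu).
\end{equation}

Next let $S_i=Z_i+Z_i'$, where the $Z_i'$ are independent copies, and let $\mathbf Z^S$ be the random tuple of conditioned variables $(Z_i\mid S_i)$. We have
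$$H(Z_i\mid S_i)=2H(Z_i)-H(S_i),\qquad H(W\mid S_1,\dots,S_\nu)\le H\Big(W\Bigm|\sum_iS_i\Big)=2H(W)-H(W^{(2)}).$$
Hence $\Phi(\mathbf Z^{(2)})+\E\Phi(\mathbf Z^S)\le2\Phi(\mathbf Z)$. Each of the two operations increases $\psi_i$, in expectation, by at most $H(S_i)-H(Z_i)$. For the sum this follows from (\ref{kv}), and for the conditioning from $H(Z_i+X\mid S_i)\le H(Z_i+X)$. Since $\tau(\mathbf Z^S)\ge\tau_\nu$, (\ref{inc}) gives
$$\tau(\mathbf Z^{(2)})+\tau_\nu\le(2+6\eta)\tau(\mathbf Z).$$
So the excesses $e_j=\tau(\mathbf Z^{(2^j)})-\tau_\nu\ge0$ obey $e_{j+1}\le3e_j+6\eta\tau_\nu$. It follows that $\tau(\mathbf Z^{(u)})\le2\tau_\nu+3^se_0$.

Let $\nu\ge u$, and form a $u\nu$-tuple from $u$ copies of every $Z_i$. Its value of $\tau$ is
$$\Phi(\mathbf Z^{(u)})+\av\big[H(Z_i^{(u)})-H(Z_i)\big]+\eta\av\psi_i\le\tau(\mathbf Z^{(u)})+3\tau(\mathbf Z).$$
Letting $e_0\to0$, we obtain $\tau_{u\nu}\le5\tau_\nu$. The tuple $(X,\dots,X)$ and (\ref{kv}) show that $\tau_u\le u\kappa$. Hence some tuple of length $\nu=u^{s+1}$ has $\tau\le2\cdot10^s\kappa$.

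For this tuple, $\av\psi_i\le6\cdot30^s\kappa$ and $\av\Delta_i\le4\kappa(5/2^s)^s$. Put $D_0=18\cdot30^s\kappa$. By Markov's inequality, some index has $\psi_i\le D_0$ and $\Delta_i\le\epsilon$. Take $Z$ to be a copy of this $Z_i$. The second and third claims follow from $\psi_i\le D_0$, and the fourth from (\ref{kv}). Finally, averaging $H(W+X)\le H(W)+H(Z_l+X)-H(Z_l)$ over $l$ gives $H(Y)\le h_0+\Phi+\av\psi_l\le h_0+D_0$.
\end{proof}

\begin{lemma}\label{prog}
Let $\Gamma\subset[-n,n]\cap\mathbb Z$ have $\mathsf E(\Gamma)\ge|\Gamma|^3/K$, where $K\ge3$. For a suitable $C$, put
$$D=(\log K)\exp\big(C\sqrt{\log(3rJ\log K)}\big).$$
If $|\Gamma|\ge e^{DJ}(2L)^r$, then there are $\gamma_0\in\mathbb Z$ and $L$-independent $q_1,\dots,q_r\in\{1,\dots,2n\}$ such that $\gamma_0+j\cdot q\in\Gamma$ for at least $e^{-D}L^r$ vectors $j\in\{0,\dots,L-1\}^r$.
\end{lemma}
\begin{proof}
Let $X$ be uniform on the set $\Gamma'$ of Theorem \ref{bsg}. With $\kappa=C\log K$, we have $h_0=\log|\Gamma'|\ge\log|\Gamma|-\kappa$ and $H(X+X)\le h_0+\kappa$. Apply Lemma \ref{ent} with $\epsilon=\varrho^2/2$, where $\varrho=1/(40rJ)$. We may take $D\ge12D_0$. Equip $\mathbb Z$ with the translation-invariant metric given by $\|q\|:=d_{\rm TV}(Y+q,Y)$. Diameters below refer to this metric.

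\emph{Sets of small diameter meet a translate of $\Gamma'$.} All atoms of $Y$ are at most $e^{-h_0}$. By Markov's inequality, the set $G$ of points with probability at least $e^{-h_0-4D_0}$ satisfies $\PP(Y\in G)\ge3/4$. Also $|G|\le e^{h_0+4D_0}$. Let $Q$ be an independent variable with $\|Q\|\le1/4$. Then $\PP(W+X-Q\in G)\ge1/2$, so $X-Q$ takes some value $\gamma_0$ with probability at least $1/(2|G|)$. Since $X$ is uniform,
\begin{equation}\label{star}
\PP(\gamma_0+Q\in\Gamma')\ge e^{-5D_0}.
\end{equation}
In particular, a set of diameter at most $1/4$ has at most $e^{h_0+5D_0}$ elements.

\emph{There is a large set of small diameter.} The mean over $z\sim Z$ of the relative entropy of $Y+z$ with respect to $Y+Z$ equals $H(Y+Z)-H(Y)$. Let $S$ be the set of values $z$ of $Z$ with $d_{\rm TV}(Y+z,Y+Z)\le\varrho$. It has diameter at most $2\varrho$. Pinsker's and Markov's inequalities give $p_0:=\PP(Z\in S)\ge1/2$. Moreover,
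\begin{align*}
h_0+D_0&\ge H(Z+X)\ge p_0h_0+(1-p_0)H(Z\mid Z\notin S),\\
h_0-D_0&\le H(Z)\le\log2+p_0\log|S|+(1-p_0)H(Z\mid Z\notin S).
\end{align*}
Subtracting gives $|S|\ge e^{h_0-6D_0}$.

\emph{Dilation.} In a set of diameter at most $8\varrho$, choose a maximal family of points at mutual distances greater than $2\varrho$. The translates of $S$ by these points are disjoint, and their union has diameter at most $10\varrho\le1/4$. So there are at most $e^{11D_0}$ points, and the set splits into at most $e^{11D_0}$ parts of diameter at most $4\varrho$.

By (\ref{star}), some $S_0\subset S$ with $|S_0|\ge e^{h_0-11D_0}$ lies in a translate of $\Gamma'$. If the dilate $2^iS_i$ has diameter at most $4\varrho$, then $2^{i+1}S_i$ has diameter at most $8\varrho$. Keeping its largest part defines $S_{i+1}\subset S_i$. We arrive at
$$|S_{J-1}|\ge e^{h_0-11D_0J}\ge(2L)^r.$$
Every positive difference $q$ of elements of $S_{J-1}$ satisfies $q\le2n$ and $\|2^iq\|\le4\varrho$ for $0\le i<J$. By binary expansion, $\|jq\|\le4\varrho J$ for $0\le j<L$.

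Choose $q_1,\dots,q_r$ successively among these differences so that they are $L$-independent. This is possible because fewer than $(2L)^r/2$ values are forbidden at each step. Then $\|j\cdot q\|\le4\varrho Jr\le1/4$ for all $j\in\{0,\dots,L-1\}^r$. Apply (\ref{star}) to $Q=j\cdot q$ with $j$ uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inv}]
Let $g=h1_E$. By H\"older's inequality,
$$\max_\gamma|\hat g(\gamma)|\le\|g\|_1\le M/\sqrt k,\qquad\|g\|_{4/3}\le(M^2/k)^{1/4}.$$
The sum of $|\hat g|^2$ over the frequencies of $h$ is at least $\langle g,h\rangle^2\ge M^{-2}$. Let $\Gamma$ consist of those frequencies of $h$ at which $|\hat g|\ge1/(3M\sqrt k)$. The others contribute at most $1/(2M^2)$, so $|\Gamma|\ge k/(2M^4)$.

Pair $g$ with the polynomial whose coefficients are $\hat g/|\hat g|$ on $\Gamma$ and zero elsewhere. Its $L^4$ norm is at most $\mathsf E(\Gamma)^{1/4}$. Therefore
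$$\frac{|\Gamma|}{3M\sqrt k}\le\Big(\frac{M^2}k\,\mathsf E(\Gamma)\Big)^{1/4},\qquad\text{and so}\qquad\mathsf E(\Gamma)\ge\frac{|\Gamma|^3}{M^{11}}.$$
Use Lemma \ref{prog} with $K=M^{11}$. If $C_0$ is large enough, then $D=o(\sqrt{r\log k})$. Thus $D=o(rJ)$ and $DJ=o(\log k)$. The size condition holds by (\ref{par}), since $|\Gamma|\ge k^{1-o(1)}$.

With the resulting $\gamma_0$ and $q$, we have
\begin{align*}
\frac{e^{-D}L^r}{9M^2k}&\le2^r\sum_{|j_i|<2L}|\hat g(\gamma_0+j\cdot q)|^2\prod_i\Big(1-\frac{|j_i|}{2L}\Big)\\
&\le2^r\iint|g(t)||g(t')|\prod_iF_{2L}\big(q_i(t-t')\big)\,dt\,dt'\ \le\ (14L)^r\|g\|_1\max_B\|g1_B\|_1,
\end{align*}
where $B$ ranges over the cells of $q$. The last step uses that the suprema of any translate of $F_{2L}$ over the $L$ arcs $[l/L,(l+1)/L)$ sum to at most $7L$. For the maximizing cell, the Cauchy--Schwarz inequality gives
$$\int_{E\cap B}h^2\ge\frac{\|g1_B\|_1^2}{|E|}\ge\frac{e^{-2D}14^{-2r}}{81M^8}\ge L^{-r/10}=\alpha .$$
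Here we used $L\ge14^{40}$ and $D+\log M=o(rJ)$. Finally, $|B|\le(3/L)^r\le\alpha^5$ by Lemma \ref{cell}, so $B\in\mathcal F$.
\end{proof}

\section{Lower bounds}\label{lower}
In this section, we compare Algorithm CWT first with model (\ref{lp}) and then with all statistical query algorithms.

\subsection{The $\ell_1$-$\ell_{1-2}$ model}
\begin{theorem}\label{model}
Let $C\le m\le ck^2$ and $n\ge k^6$. Let $\underline x$ be the indicator of $\{1,\dots,k\}$, and let $\xi$ equal $2\sqrt n$ with probability $1/3$ and zero otherwise. With probability at least $0.9$, for all $\lambda>0$ and $0\le\beta\le1$, problem (\ref{lp}) with $p=1$ has no stationary point $x$ with $\|x-\underline x\|_2<1$.
\end{theorem}
\begin{proof}
At such a point, $0<x_j<2$ for $j\le k$, $\|x\|_2\ge4$, and every corrupted measurement has a nonzero residual. Stationarity gives $z\in[-1,1]^m$ with $|z_i|=1$ at the corrupted indices, $\|A^\top z\|_\infty\le\lambda$, and $(A^\top z)_j\ge\lambda/2$ for $j\le k$.

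Let $l=\lfloor k/2\rfloor$. With probability at least $0.9$, three events hold: at least $m/4$ measurements are corrupted; $\sum_iF_l(t_i)\le50m$; and all $\|2t_i\|_\T$ and $\|t_i\pm t_{i'}\|_\T$ with $i\ne i'$ exceed $1/(100m^2)$.

Summing geometric series then gives $\|AA^\top-\frac n2\mathbf I\|\le50m^3\le n/4$. Hence $n\lambda^2\ge\|A^\top z\|_2^2\ge nm/16$. On the other hand, $F_l(t)\cos(2\pi lt)=f_w(t)$ for a vector $w\ge0$ supported in $\{1,\dots,k\}$ with sum $l$. So $\lambda l/2\le\langle z,Aw\rangle\le50m$. Together these give $m\ge(l/400)^2$, a contradiction for small $c$.
\end{proof}
On this instance, with $n=k^6$, Theorem \ref{main} gives error $1/k$ from $o(k^2)$ measurements.

\subsection{Statistical query algorithms}
Let the noise have the density
\begin{equation}\label{noise}
\rho(z):=\frac1{2(e+|z|)\log^2(e+|z|)} .
\end{equation}
Then $\PP(|\xi|>\theta)=1/\log(e+\theta)$, so Assumption \ref{ass} holds with $\theta=18$. The algorithm may know this law.

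\begin{theorem}\label{sq}
For each $a\ge1$ there is $C_a$ with the following property. Suppose that $k\ge C_a$ and
$$k^{C_a}\le n\le k^{\log k},\qquad1\le r\le\frac{\log k}{C_a\log\log k},\qquad N\le k^2\exp\big(-C_a\sqrt{r\log k\log\log k}\big),$$
with $r$ an integer. Under the noise (\ref{noise}), there are a random $k$-sparse signal with $k^a\le\|\underline x\|_2\le k^{a+2}$ and a valid $\mathrm{VSTAT}(N)$ oracle such that the following holds. Any algorithm making at most $n^r$ queries receives, with probability at least $1-1/n$, exactly the means that its queries have under the zero signal.
\end{theorem}
\begin{proof}
In this proof $C$ may depend on $a$, and $C_a$ is chosen last.

\emph{The signal.} Put
$$P=k^{a+1},\quad u=\lceil(a+5)\log k\rceil,\quad s=\Big\lfloor\frac{\log n}{20}\Big\rfloor,\quad d=\Big\lceil\sqrt{\frac{r\log k}{\log\log k}}\Big\rceil,\quad Q=\lceil n^{3/4}\rceil .$$
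Let $L$ now be the largest integer with $s(2uL)^d\le k$. The restriction on $r$ ensures $L\ge12$ and $d\ge12r$. Draw $q_1,\dots,q_d$ independently and uniformly from the integers in $[1,\sqrt n]$. Draw $g\sim\mathcal N(0,\mathbf I_s)$ conditioned on $1\le\|g\|_2\le2\sqrt s$, an event of probability at least $1/2$. Define
$$\psi(t):=\prod_{i=1}^d\Big(\frac{F_L(q_it)}L\Big)^u,\qquad v(t):=\big(\cos(2\pi8^{i-1}Qt)\big)_{i=1}^s,\qquad f(t):=P\psi(t)\langle g,v(t)\rangle .$$
The envelope $\psi$ has at most $(2uL)^d$ frequencies, of modulus at most $k\sqrt n\le Q/100$. Since $f$ is even and $8^sQ\le n$, we have $f=f_{\underline x}$ for a $k$-sparse $\underline x\in\mathbb R^n$.

We have $|f|\le2sP\psi\le2sP$, so $\|\underline x\|_2\le k^{a+2}$. Since $\psi(0)=1$ and $|\psi'|\le2\pi k\sqrt n$, we have $\psi\ge1/2$ on $[0,1/Q]$, which is a period of $v$. Hence $\sqrt k\|\underline x\|_2\ge\|f\|_\infty\ge P/3$, and $\|\underline x\|_2\ge k^a$.

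\emph{Correlations.} Let $\Lambda_f(t,b)=\rho(b-f(t))/\rho(b)$. Let $\tilde f$ be an independent copy of $f$, with parameters $\tilde q,\tilde g$. Under the zero signal, the covariance of $\Lambda_f$ and $\Lambda_{\tilde f}$ is
$$\chi(f,\tilde f)=\int\chi_0(f(t),\tilde f(t))\,dt,\qquad\chi_0(z,\tilde z):=\E\frac{\rho(\xi+\tilde z-z)}{\rho(\xi+\tilde z)}-1 .$$
The function $\chi_0$ is symmetric. Since $\log\rho$ is $2$-Lipschitz, $|\chi_0(z,\tilde z)|\le7|z|$ for $|z|\le1$. For $|z|\le2sP$, the inequality $|b|\le|b-z|+|z|$ gives
\begin{equation}\label{chi}
|\chi_0(z,\tilde z)|\le C\log^2k\,\Big(1+\E\frac{|z|}{e+|\xi+\tilde z-z|}\Big)\le k^{a+2}.
\end{equation}
Let $E$ be the union of the intervals $[j/Q,(j+1)/Q)$ that contain a point where all $\|q_it\|_\T$ and $\|\tilde q_it\|_\T$ are at most $1/L$. Outside $E$, one of $|f|,|\tilde f|$ is at most $2sP4^{-u}\le k^{-3}$. Thus
\begin{equation}\label{split}
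|\chi(f,\tilde f)|\le7k^{-3}+Cs|E|(1+\Xi)\log^2k,\qquad\Xi:=\E_{t,\xi}\frac{P\psi(t)}{e+|\xi+\tilde f(t)-P\psi(t)\langle g,v(t)\rangle|},
\end{equation}
where $t$ is uniform on $E$. We bound $|E|$ and $\Xi$ in turn.

\emph{The envelopes overlap little.} List the $2d$ integers $q_i,\tilde q_i$. Call one dependent if it satisfies a relation with its predecessors, with integer coefficients of modulus less than $L$ and its own coefficient nonzero. Given the predecessors, at most $(2L)^{2d}\le k^2$ values are dependent. So the probability of having $24r$ or more dependent entries is at most $(4dk^2/\sqrt n)^{24r}\le n^{-6r}$.

Otherwise $2d-24r$ of the entries are $L$-independent. On $E$, all $\|q_it\|_\T$ and $\|\tilde q_it\|_\T$ are at most $2/L$. Also $k/(s(4u)^d)\le L^d\le k$. Lemma \ref{cell} therefore gives
$$|E|\le(12/L)^{2d-24r}\le k^{-2}\,k^{24r/d}s^2(48u)^{2d}\le k^{-2}\exp\big(C\sqrt{r\log k\log\log k}\big).$$

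\emph{The values rarely agree.} Fix $q,\tilde q,\tilde g$. For $t$ uniform on $E$, the base-$8$ digits of $Qt\bmod1$ are independent and uniform. A condition $|v_i(t)-z_i|\le1/10$ leaves at most four values for the $i$th digit.

Let $w=\lfloor s/13\rfloor$, and let $\mathcal V$ be a subspace of dimension at most $w$. The set $\mathcal V\cap[-2,2]^s$ has a $1/20$-net in $\ell_\infty$ with at most $81^w$ points. Hence
$$\PP_t\big(\operatorname{dist}_2(v(t),\mathcal V)\le1/20\big)\le81^w2^{-s}\le2^{-s/2}\le1/P .$$
To estimate $\E_g\Xi^w$, remove the conditioning on $g$ at the cost of a factor two. Write $\Xi^w$ as the mean of a product over independent pairs $(t_j,\xi_j)$, $j\le w$. Condition on the first $w-1$ pairs and on the corresponding values $\langle g,v(t_j)\rangle$.

Except for a set of $t_w$ of probability at most $1/P$, the variable $\langle g,v(t_w)\rangle$ is conditionally Gaussian with standard deviation at least $1/20$. The last factor then has mean at most
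$$1+8\int_{-1}^1\frac{P\,dz}{e+P|z|}\le C\log k .$$
On the exceptional set that factor is at most $P$. Repeating the argument gives $\E_g\Xi^w\le2(C\log k)^w$. Since $w\ge c\log n$, Markov's inequality yields $\Xi\le e^{Cr}\log k$ outside probability $n^{-6r}$.

Inserting both bounds into (\ref{split}) and taking $C_a$ large, we obtain
$$\PP\big(|\chi(f,\tilde f)|>\gamma\big)\le2n^{-6r}\qquad\text{for some }k^{-2}\le\gamma\le1/(4N).$$

\emph{The oracle.} We finish with the correlation argument of \cite{FGRVX}. Fix a query $\phi$. Let $\phi_0$ and $\varsigma^2$ be its mean and variance under the zero signal, and let $\phi_f$ be its mean under $f$. Let $\mathcal B$ be the event $\phi_f-\phi_0>\varsigma\sqrt{2\gamma}$, which is empty if $\varsigma=0$. Apply the Cauchy--Schwarz inequality to $\phi-\phi_0$ and the average over $f$ of $1_{\mathcal B}(\Lambda_f-1)$. With (\ref{chi}), this gives
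$$2\gamma\,\PP(\mathcal B)^2\le\gamma\,\PP(\mathcal B)^2+2n^{-6r}k^{a+2}.$$
Thus $\PP(\mathcal B)\le n^{-2r}/2$, and the same holds for the opposite sign.

Outside these events, $\Delta=|\phi_f-\phi_0|$ satisfies $\Delta^2\le2\gamma(\phi_f(1-\phi_f)+\Delta)$. So $\phi_0$ is a valid answer of $\mathrm{VSTAT}(N)$. Let the oracle answer $\phi_0$ when it is valid, and $\phi_f$ otherwise. Fix the random choices of the algorithm, and take a union bound over the $n^r$ queries it makes when every answer is $\phi_0$.
\end{proof}

\begin{corollary}\label{cor}
Fix $a\ge1$ and an integer $b_0\ge C_a$. Let $n=k^{b_0}$ and $1\le\varepsilon<k^a/2$, and let the noise be (\ref{noise}). Let $N^*$ be the infimum of those $N$ for which $n^r$ queries to any $\mathrm{VSTAT}(N)$ oracle suffice to estimate each $k$-sparse signal of norm at most $k^{a+2}$ within $\varepsilon$, with probability $3/4$. There is an absolute $r_0$ such that, as $k\to\infty$,
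$$N^*=k^2\exp\big(-\sqrt r\,(\log k)^{1/2+o(1)}\big)\qquad\text{uniformly for integers }r_0\le r\le\frac{\log k}{C_a\log\log k}.$$
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{main}(b) with $\lfloor r/r_0\rfloor$ in place of $r$. For the lower bound, suppose that $N$ is as in Theorem \ref{sq}. A successful algorithm outputs a vector of norm at most $\varepsilon$ with probability at least $3/4$ when it receives the means under the zero signal. It therefore fails on the random signal of that theorem with probability at least $3/4-1/n$.
\end{proof}

\begin{remark}\label{it}
Without a limit on computation, far fewer measurements give an error polynomial in $k$. Dai and Temlyakov \cite{DT} show that, with high probability, $Ck\log^4n$ or more random points preserve the $L^1$ norm of every $f_x$ with $2k$-sparse $x$, up to factors $1/2$ and $3/2$.

Suppose that $\PP(|\xi|>\theta)\le1/10$, which holds for (\ref{noise}) with $\theta=e^{10}$. With high probability, some set of $\lceil0.15m\rceil$ indices, determined by the noise, contains every $i$ with $|\xi_i|>\theta$. Apply their result to this set and to its complement. Every $k$-sparse $x$ with $\|Ax-b\|_1\le\|A\underline x-b\|_1$ then has $\|f_{x-\underline x}\|_1\le C\theta$, and hence $\|x-\underline x\|_2\le C\theta\sqrt k$.
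\end{remark}

\section{Conclusions}\label{con}
We studied sparse recovery from the random partial DCT matrix under i.i.d.\ noise of unknown law. When the dimension and the dynamic range are polynomial in $k$, a polynomial-time method which first locates the spikes of the residual saves a factor $\exp((\log k)^{1/2-o(1)})$ over $k^2$ measurements. When $n$ is a large power of $k$, the exponent $1/2$ cannot be improved by polynomially many statistical queries.

The results have limitations. The lower bound concerns statistical query algorithms, and not all polynomial-time algorithms. The upper bound holds for each fixed signal, uses fresh measurements in every pass, and has constants far too large for practical use. It also remains open whether quasi-polynomial time suffices with a nearly linear number of measurements.

\end{document}
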